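# Constraint-based probabilistic models in infinite domains: a simpler existence proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Sato, Ishihata and Inoue proved that independent ground atoms can be conditioned on an infinite clausal knowledge base *KB*, even one of probability zero, so that the existentially closed consequences of *KB* get probability one. We give a simpler proof. We write a sampler for each finite approximation as a table of bits, obtain a limit table by the pigeonhole principle, and run it. No compactness theorem for measures is quoted, and neither Kolmogorov's extension theorem nor Herbrand's theorem is needed. The proof covers all logical consequences of *KB*. We also give short proofs of the same authors' representation theorems for finite domains.

**Keywords** Probabilistic model · Constraint · Infinite domain · Coupling

## 1 Introduction

Suppose we toss a coin for every ground atom of a first-order language and want to condition the outcome on a set *KB* of clauses. The result is what Sato et al. (2011) call a *CBPM (constraint-based probabilistic model)*. In a finite domain this is ordinary conditioning. In an infinite domain *KB* often has probability zero, so one conditions on its first $n$ ground clauses and lets $n$ grow. The main existence result of Sato et al., their Theorem 4, says that a subsequence converges to a probability measure which respects *KB*.

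There are two known routes to such a result. The first, which they follow, takes limits of finite joint distributions, checks that the limits are consistent, and extends them to a measure. The second quotes the weak compactness of the space of probability measures, which is a general form of the existence claim itself.

In this paper we take the limit of *samplers* instead. The idea is visible with a single coin. Let $G$ be a random positive integer with $\Pr(G=g)=2^{-g}$. For any list of bits $d_1,d_2,\ldots$,

$$\Pr(d_G=1)=\sum_{g\ge1}2^{-g}d_g. \tag{1}$$

So every list of bits describes a coin, and every coin is described by the binary digits of its bias. This trick is classical (Knuth and Yao 1976; Flajolet et al. 2011). To sample infinitely many dependent atoms, we keep one such list for each history of earlier outcomes, which makes a table of bits.

The advantage is that *every* table is a valid sampler. A limit of tables therefore defines a probability measure as it stands, with nothing to check and nothing to extend. Its output satisfies each ground clause almost surely, so it is almost surely a model of *KB*.

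Section 2 fixes notation and treats finite domains. Section 3 proves the main theorem and relies only on the definitions in Sect. 2.1. Section 4 compares the proof with earlier work, and Sect. 5 concludes.

## 2 Constraint-based probabilistic models

### 2.1 Defining CBPMs

Let $\mathcal L$ be a countable first-order language with ground atoms $A_1,A_2,\ldots$. A *Herbrand interpretation* is a 0-1 sequence listing their truth values. The set $\mathcal{I_H}$ of these sequences carries the σ-algebra generated by the atoms. Quantifiers range over countably many ground terms, so every closed formula defines an event, which we identify with the formula. Variables in clauses are universally quantified.

Throughout, $P_c$ is a probability measure on $\mathcal{I_H}$ under which the atoms are independent. When $P_c(KB)>0$, the associated CBPM is $P_c(\cdot\mid KB)$.

### 2.2 CBPMs for joint distributions and log-linear models

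Let $\boldsymbol X$ be a finite vector of finite-valued random variables with

$$P(\boldsymbol X=\boldsymbol x)=Z^{-1}\prod_{i=1}^M F_i(\boldsymbol x_i),$$

where $F_i\ge0$ and the subvectors $\boldsymbol x_i$ cover $\boldsymbol x$. Let $Q_i$ be $F_i$ normalized to sum to one. Give factor $i$ its own copy $\boldsymbol X'_i$ of its variables, and introduce a *state atom* $\lceil V=v\rceil$ for each copied variable $V$ and each value $v$. For vectors, $\lceil\cdot\rceil$ denotes the conjunction over components. Let $C$ say that the copies of each variable share a value.

**Proposition 1** (Sato et al. 2011, Theorems 1 and 2) *There are $P_c$ and clause sets $KB_1,\ldots,KB_M$ on disjoint sets of atoms such that $P_c(\lceil\boldsymbol X'_i=\boldsymbol x_i\rceil\mid KB_i)=Q_i(\boldsymbol x_i)$ and*

$$P_c\Big(\bigwedge_i\lceil\boldsymbol X'_i=\boldsymbol x_i\rceil\ \Big|\ C\wedge\bigwedge_iKB_i\Big)=\frac{\prod_iQ_i(\boldsymbol x_i)}{\sum_{\boldsymbol y}\prod_iQ_i(\boldsymbol y_i)}=P(\boldsymbol X=\boldsymbol x).$$

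*In particular, taking $M=1$, CBPMs represent all finite joint distributions.*

*Proof* Give the $s_i$ state atoms of factor $i$ probability $1/2$. For each value $\boldsymbol v$ of $\boldsymbol X'_i$ add an atom $\theta_{i,\boldsymbol v}$ of probability $Q_i(\boldsymbol v)$. Let $KB_i$ say that each variable in $\boldsymbol X'_i$ has exactly one value, and that $\lceil\boldsymbol X'_i=\boldsymbol v\rceil\Rightarrow\theta_{i,\boldsymbol v}$ for every $\boldsymbol v$.

The event $E_i(\boldsymbol v)=\lceil\boldsymbol X'_i=\boldsymbol v\rceil\wedge KB_i$ fixes these $s_i$ state atoms, requires $\theta_{i,\boldsymbol v}$, and leaves all other atoms free. Its probability is $2^{-s_i}Q_i(\boldsymbol v)$. The events $E_i(\boldsymbol v)$ partition $KB_i$. The events $\bigwedge_iE_i(\boldsymbol x_i)$ partition $C\wedge\bigwedge_iKB_i$, and by independence their probabilities are proportional to $\prod_iQ_i(\boldsymbol x_i)$. Normalizing gives both claims. □

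### 2.3 CBPMs for generative models

Consider a PRISM program *DB* with finitely many ground atoms. It draws its `msw` atoms from a distribution $P_{\mathtt{msw}}$ and derives the other $N$ atoms by definite clauses $R$. The distribution of the resulting least model is $P_{DB}$. The program is *cycle-free* if these $N$ atoms can be ordered so that the head of each ground clause comes after the non-`msw` atoms of its body. The completion $\mathrm{iff}^g(R)$ equates each of the $N$ atoms with the disjunction of the bodies of its ground clauses.

Take any CBPM $P_c(\cdot\mid K)$ representing $P_{\mathtt{msw}}$, and add the $N$ atoms as independent fair coins.[^1]

**Proposition 2** (Sato et al. 2011, Theorem 3) *If DB is cycle-free, then $P_c(A\mid\mathrm{iff}^g(R)\wedge K)=P_{DB}(A)$ for every ground atom $A$ of DB.*

*Proof* Fix the values of all atoms except the $N$ added ones. The completion determines those one at a time, so it has exactly one solution. The least model is a solution, hence the only one. The fair coins hit it with probability $2^{-N}$, whatever values were fixed. Thus conditioning $P_c(\cdot\mid K)$ on $\mathrm{iff}^g(R)$ preserves the distribution of the `msw` atoms and gives the $N$ atoms their values in the least model. □

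## 3 CBPMs in infinite domains

### 3.1 Conditioning on finitely many clauses

Now let *KB* be a countable set of clauses with ground instances $\phi_1,\phi_2,\ldots$.[^2] Like Sato et al., we assume $P_c(\phi_1\wedge\cdots\wedge\phi_n)>0$ for every $n$. Put

$$P_n(\cdot)=P_c(\cdot\mid\phi_1,\ldots,\phi_n).$$

An example shows that the $P_n$ need not converge. Let $r,q(0),q(1),\ldots$ be fair coins and let $KB=\{q(x)\Leftarrow r,\ r\Leftarrow q(x)\}$. List the two instances for $x=0$ in this order, then those for $x=1$, and so on. Splitting on the value of $r$ gives

$$P_{2m}(r)=\frac{2^{-m}}{2^{-m}+2^{-m}}=\frac12,\qquad P_{2m+1}(r)=\frac{2^{-m-1}}{2^{-m-1}+2^{-m}}=\frac13.$$

So passing to a subsequence is unavoidable.

### 3.2 Samplers as tables

Let $G_1,G_2,\ldots$ be independent, with $\Pr(G_k=g)=2^{-g}$ for $g\ge1$.[^3] A *table* $T$ is any assignment of a bit $T(w,g)$ to each finite 0-1 word $w$ and each integer $g\ge1$. Its *output* is the random Herbrand interpretation $(Y_1,Y_2,\ldots)$ defined by

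$$Y_k=T(Y_1\cdots Y_{k-1},\,G_k).$$

Each $Y_k$ is a function of $G_1,\ldots,G_k$. So the output is measurable, and its distribution is a probability measure on $\mathcal{I_H}$.

**Lemma 1** *Every probability measure $\mu$ on $\mathcal{I_H}$ is the output distribution of a table.*

*Proof* Write $\mu(w)$ for the probability that an interpretation begins with $w$. Choose $p_w\in[0,1]$ with $\mu(w1)=p_w\,\mu(w)$, and choose bits $T(w,g)$ with $p_w=\sum_g2^{-g}T(w,g)$.

We show by induction that the output begins with $w$ with probability $\mu(w)$. This is clear for the empty word. Suppose it holds for a word $w$ of length $k$. Since $G_{k+1}$ is independent of $Y_1,\ldots,Y_k$, (1) shows that the output begins with $w1$ with probability $\mu(w)p_w=\mu(w1)$. Subtraction gives the claim for $w0$. These probabilities determine the measure. □

### 3.3 The limit model

For each $n$ choose a table $T_n$ with output distribution $P_n$. Consider the finite blocks of positions

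$$D_i=\{(w,g): |w|<i,\ g\le i\},$$

which increase to the set of all positions. A block can be filled with bits in only finitely many ways. By the pigeonhole principle we can therefore choose infinite sets of indices $S_1\supseteq S_2\supseteq\cdots$ such that the tables $T_n$ with $n\in S_i$ all agree on $D_i$. Let $T$ be the table made of these common entries, and pick $n_1<n_2<\cdots$ with $n_i\in S_i$. We define $P_c^\infty(\cdot\mid KB)$ to be the output distribution of $T$.

This construction yields the main theorem.

**Theorem 1** (Sato et al. 2011, Theorem 4, for arbitrary consequences) *Let KB be a countable clause set in $\mathcal L$, function symbols allowed, with ground instances $\phi_1,\phi_2,\ldots$. Let $P_c$ make the ground atoms independent, with $P_c(\phi_1\wedge\cdots\wedge\phi_n)>0$ for all $n$. Then there are $n_1<n_2<\cdots$ and a probability measure $P_c^\infty(\cdot\mid KB)$ on $\mathcal{I_H}$ such that*

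$$\lim_{i\to\infty}P_c(A_1=x_1,\ldots,A_k=x_k\mid\phi_1,\ldots,\phi_{n_i})=P_c^\infty(A_1=x_1,\ldots,A_k=x_k\mid KB)$$

*for all $k$ and all $x_1,\ldots,x_k\in\{0,1\}$. Moreover, $P_c^\infty(\phi\mid KB)=1$ for every closed formula $\phi$ with $KB\vdash\phi$.*

*Proof* Let $k\le i$, and run $T$ and $T_{n_i}$ with the same $G_1,G_2,\ldots$. If $G_1,\ldots,G_k\le i$, the first $k$ steps read only positions in $D_i$, where the tables agree. The two outputs then give $A_1,\ldots,A_k$ the same values. Since $\Pr(G_j>i)=2^{-i}$, every Boolean formula $B$ in $A_1,\ldots,A_k$ satisfies

$$\big|P_{n_i}(B)-P_c^\infty(B\mid KB)\big|\le k\,2^{-i}. \tag{2}$$

This proves the convergence.

Now take $B=\phi_j$. We have $P_{n_i}(\phi_j)=1$ once $n_i\ge j$, so (2) gives $P_c^\infty(\phi_j\mid KB)=1$. There are countably many $\phi_j$, so almost surely the output of $T$ satisfies all of them. It is then a Herbrand model of *KB*, and by soundness it satisfies every $\phi$ with $KB\vdash\phi$. □

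We add two remarks. First, the sets $S_i$ may be chosen inside any given infinite set. In the example of Sect. 3.1, even indices give $r$ limit probability $1/2$ and odd indices give it $1/3$. So the non-uniqueness that Sato et al. mention as a possibility already occurs with two definite clauses.

Second, their theorem restricts $\phi$ to existentially closed formulas. The unrestricted conclusion can also be recovered from their statement by the last paragraph of our proof. The point of that paragraph is that it makes their argument through Herbrand's theorem unnecessary.

## 4 Related work

The closest work is Sect. 3.2 of Sato et al. (2011), which is the only earlier proof of Theorem 1 known to us. We keep their approximations $P_n$. The remaining steps compare as follows.

| Step | Sato et al. (2011) | This paper |
|---|---|---|
| Preparation | None | Write conditional probabilities in binary |
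| Subsequence | Bolzano–Weierstrass in each dimension, then a diagonal sequence | Pigeonhole on finite blocks of bits |
| Consistency of the limit | Verified from limits of marginals | Not needed |
| Countable additivity | Kolmogorov's extension theorem | Automatic for the distribution of an output |
| Logical consequences | Herbrand's theorem for $KB\cup\{\neg\phi\}$ | The output is a model of *KB* |

Our pigeonhole step is the usual argument for König's lemma, and it is all that remains of compactness. The only measure whose existence the construction assumes, besides the given $P_c$, is Lebesgue measure on the unit interval.

One can shorten the original proof on the page by quoting Prokhorov's theorem or Helly's selection theorem (Billingsley 1999). In the same spirit, Singla and Domingos (2007) obtain measures for infinite Markov logic networks by quoting a cluster point theorem. This moves the work into the quoted result, whose usual proofs again extract limits of real numbers and then build a measure from them. Lemma 1 and the argument leading to (2) apply to any sequence of probability measures on $\mathcal{I_H}$, so they prove the required compactness outright.

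The ingredients have earlier sources. The digit trick (1) is Eq. (1.5) of Flajolet et al. (2011), who refer to Knuth and Yao (1976) for it. Sampling one coordinate at a time by the chain rule is standard. Realizing convergent measures on one probability space is the idea of Skorokhod's representation theorem, extended by Blackwell and Dubins (1983). There the limit measure is given in advance, whereas here the samplers produce it. Reimann (2008) codes measures on 0-1 sequences by paths through a finitely branching tree, and uses compactness of the space of measures to obtain the coding. Our contribution is to combine the digit trick with the pigeonhole principle as an existence proof.

For Sect. 2 we claim only brevity. State and parameter atoms come from encodings such as that of Chavira and Darwiche (2005), and one-way implications to auxiliary atoms are known from translations of soft constraints (Van den Broeck and Suciu 2017). That the completion of an acyclic program has a unique Herbrand model is also well known (Apt and Bezem 1991).

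## 5 Conclusion

We have proved the existence theorem for CBPMs in infinite domains under its original hypotheses, with probability one for all logical consequences of the knowledge base. Once distributions are written as tables of bits, the proof consists of the pigeonhole principle and two union bounds. It does not say which knowledge bases of probability zero have a unique limit, a question raised by Sato et al. that we leave open.

[^1]: Sato et al. take for $K$ the constraint $XOR_{\mathtt{msw}}$ that each of PRISM's independent choices has exactly one outcome. This represents $P_{\mathtt{msw}}$ if an outcome of probability $p$ gets an atom of probability $p/(1+p)$. Indeed, the probability of an assignment is proportional to the product of the odds $p$ of its true atoms.

[^2]: If there are finitely many ground instances, pad the list with ground tautologies. If there are finitely many ground atoms, stop each sampler below after the last atom.

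[^3]: For example, draw $u$ uniformly from $(0,1]$ and write its non-terminating binary expansion as $u=\sum_{k\ge1}2^{-(G_1+\cdots+G_k)}$. The event $G_1=g_1,\ldots,G_k=g_k$ is an interval of length $2^{-g_1}\cdots2^{-g_k}$.
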